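# Energy Barriers and the Worst-Case Mixing Time of the Diaconis-Gangolli Chain for Cell-Bounded Tables with Log-Concave Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková, Bhatnagar and Randall showed that the Diaconis-Gangolli chain on cell-bounded contingency tables can be exponentially slow even when it is irreducible. We determine what must replace irreducibility if the chain is to be fast for all log-concave cell weights. The *depth* $\beta$ of an instance is the highest barrier that $2\times2$ moves must climb when minimizing a separable convex cost with slopes in $[-1,1]$. Consider $m\times n$ tables with arbitrary margins, cell bounds between $0$ and $B$, and log-concave weights whose consecutive ratios lie in $[1/\lambda,\lambda]$. We prove that the Metropolis version of the chain mixes in time $((m+n)B\lambda)^{O(\beta+1)}$. Conversely, for every instance with at least two tables and every $\lambda\ge(m+n)^4$, some such weights force mixing time $\Omega(\lambda^{\beta/2})$. The depth is bounded when all cell bounds are positive, when the rows have nested supports, and when the only restriction is a monotone pattern of zeros. In these cases the mixing time is polynomial in $m,n,B,\lambda$ for all margins.

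## 1 Introduction

We study the convergence of the most common local Markov chain on contingency tables. An instance consists of row sums $r=(r_1,\dots,r_m)$, column sums $c=(c_1,\dots,c_n)$ and cell bounds $b_{ij}\ge0$. Its set of *cell-bounded tables* $\Sigma_{r,c,b}$ consists of the integer matrices $X$ with these sums and with $0\le X_{ij}\le b_{ij}$. Standard tables are the case $b_{ij}=\min(r_i,c_j)$. The chain of Diaconis and Gangolli [7] repeatedly adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a random $2\times2$ submatrix. A Metropolis filter adapts it to distributions proportional to $\prod w_{ij}(X_{ij})$. For the uniform, hypergeometric and noncentral hypergeometric distributions, each $w_{ij}$ is log-concave.

Much is now known about algorithms for these tables. Recent preprints give an exact sampler for standard tables [21], an fpras for cell-bounded tables [20], and an fpras for tables with log-concave weights [4]. Those theorems do not bound the mixing time of the Diaconis-Gangolli chain.

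For the chain itself, Fu, Qin and Wang [10] proved a sharp spectral gap bound for the uniform distribution when all cell bounds are 1, as needed for the conjecture of Kannan, Tetali and Vempala [17]. Dyer, Jerrum and Müller [9] proved rapid mixing when all margins are 1 and the allowed cells form a monotone pattern, which was conjectured in [8]. A heat-bath version is rapidly mixing on standard tables with a constant number of rows [6]. Rapallo and Yoshida [22] showed that the chain is irreducible whenever all bounds are positive.

Irreducibility alone is not enough. Bezáková, Bhatnagar and Randall [1] found dense instances and regular instances whose state spaces are connected but have exponentially small conductance. This leaves the question of what distinguishes fast instances from slow ones.

We answer this question for the worst case over log-concave weights. Put a convex cost with slopes in $[-1,1]$ on each cell, and try to minimize the total cost by $2\times2$ moves. The *depth* $\beta$ of the instance is the largest amount by which one may have to go uphill. Let $B$ be the largest cell bound, and let $\lambda$ bound the ratios of consecutive weights. We show that the mixing time is at most $((m+n)B\lambda)^{52(\beta+1)}$. If $\lambda\ge(m+n)^4$, then for some weights it is at least $\lambda^{\beta/2}/16$. Hence a family of instances mixes in time polynomial in $m,n,B,\lambda$ for all log-concave weights if and only if it has bounded depth.

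Hajek [13] and Holley and Stroock [14] showed that barriers govern a Metropolis chain as the temperature tends to zero. General estimates of that kind lose factors comparable to the number of states, because entropy can create bottlenecks of its own. Our upper bound has no such loss, so it applies to the uniform distribution as well.

Bounding the depth requires no counting. We prove that it is at most 76 when all cell bounds are positive, and more generally when the rows have nested supports. It is at most 20 when the only restriction is a monotone pattern of zeros. Both statements hold for all margins. They give polynomial mixing in the settings of [9] and [10], with much larger exponents, and extend it to larger entries and to log-concave weights.

The results have two limitations. Our bounds are polynomial in $B$ and not in $\log B$, which is unavoidable when entries change by one at a time. Also, the lower bound uses non-uniform weights. We do not claim that large depth makes the uniform chain slow.

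The main difficulty is that the Jerrum-Sinclair encoding [15] needs two tables whose difference is a union of disjoint cycles, while independent tables can differ greatly in every cell. We overcome this by repeatedly conditioning on the sum of two independent tables. Each round preserves at least half of the probability that the pair is separated by a given cut, and it divides a bound on the probability of a large difference by three. Logarithmically many rounds therefore suffice.

This process is a localization scheme in the sense of Chen and Eldan [5]. Conditioning on the sum of independent copies is also a familiar device in work on entropy inequalities (see, e.g., [12]). The log-concavity that we need comes from Brändén and Huh [2], and was applied to tables by Brändén, Leake and Pak [3].

## 2 Preliminaries

Fix an instance with positive margins for which $\Sigma=\Sigma_{r,c,b}$ has at least two elements. Let $E$ be the set of cells with positive bound, and put
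$$N=m+n\ge4,\qquad M=|E|\le N^2/4,\qquad B=\max_{e\in E}b_e .$$
We regard matrices as vectors in $\mathbf Z^E$ and write $\|\cdot\|$ for the $\ell_1$ norm. Let $\Gamma=\{X\in\mathbf Z^E:0\le X\le b\}$. The word *table* always means an element of $\Sigma$, and a *line* is a row or a column.

A non-negative sequence $(a_k)$ is *log-concave* if its support is an interval and $a_k^2\ge a_{k-1}a_{k+1}$ for all $k$. A *log-concave weight* is a function $w(X)=\prod_{e\in E}w_e(X_e)$, where each $w_e$ is log-concave and vanishes outside $\{0,\dots,b_e\}$. For $\lambda\ge1$, the weight is *$\lambda$-bounded* if it is positive on $\Gamma$ and
$$1/\lambda\le w_e(k+1)/w_e(k)\le\lambda\qquad(e\in E,\ 0\le k<b_e).$$
The uniform weight is 1-bounded, and the hypergeometric weight $w_e(k)=1/k!$ is $B$-bounded. We write $w(A)=\sum_{X\in A}w(X)$.

**The Diaconis-Gangolli (DG) Markov chain with weight $w$**

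From $X\in\Sigma$:

1. Stay at $X$ with probability $1/2$.
2. Otherwise pick two rows, two columns and a sign, all uniformly at random.
3. Form $X'$ by adding $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the chosen submatrix.
4. If $X'\in\Sigma$, go to $X'$ with probability $\min\{1,w(X')/w(X)\}$. In all other cases stay at $X$.

A change from $X$ to such an $X'\in\Sigma$ is a *move*. For $\lambda$-bounded $w$, the chain is reversible with respect to $\pi(X)=w(X)/w(\Sigma)$, and every move has probability at least $16/(N\lambda)^4$.

The *mixing time* $\tau$ is the least number of steps after which the chain is within total variation distance $1/4$ of $\pi$ from every initial state. If $P$ is the transition matrix, the *conductance* is
$$\Phi=\min_{0<\pi(S)\le1/2}\ \frac1{\pi(S)}\sum_{X\in S,\,Y\notin S}\pi(X)P(X,Y).$$

**Theorem 1 ([18,23]).** *An irreducible reversible chain with holding probabilities at least $1/2$ satisfies*
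$$\frac1{4\Phi}\le\tau\le\left\lceil\frac2{\Phi^2}\log\frac4{\min_X\pi(X)}\right\rceil .$$

A *cost* is a function $H(X)=\sum_eh_e(X_e)$ on $\Gamma$, where each $h_e$ is convex and $|h_e(k+1)-h_e(k)|\le1$. For tables $X,Y$, let
$$\beta_H(X,Y)=\min_{\text{paths}}\ \max_{Z\text{ on the path}}H(Z)-\max\{H(X),H(Y)\},$$
where the minimum is over sequences of moves from $X$ to $Y$. The *depth* of the instance is
$$\beta=\max_{H,X,Y}\beta_H(X,Y).$$
It is finite exactly when the moves connect $\Sigma$. In that case the maximum is attained, since $\beta_H(X,Y)$ is a continuous function of the slopes of $H$.

We need one fact about integer flows. The *divergence* of a flow at a vertex is its outflow minus its inflow. We write $\mathbf 1_v$ for the unit vector at $v$.

**Theorem 2 ([2]; see also [3]).** *Give each arc of a finite loopless digraph a finitely supported log-concave weight on $\mathbf Z$. Let $F(\delta)$ be the sum, over integer flows with divergence vector $\delta$, of the product of the arc weights. Then $k\mapsto F(\delta+k(\mathbf 1_u-\mathbf 1_v))$ is log-concave for all $\delta$ and all vertices $u\ne v$.*

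To read this from [2], shift the supports so that they start at 0. The numbers $F(\delta)$ are then the coefficients of a product of homogeneous bivariate polynomials $\sum_kw_{uv}(k)x_u^kx_v^{b_{uv}-k}$. Each factor becomes Lorentzian under the normalization $x^a\mapsto x^a/a!$. Products inherit this property [2, Corollary 3.8]. It implies the required inequalities [2, Proposition 4.4], and the M-convexity of the support excludes gaps.

## 3 The Mixing Time of the Diaconis-Gangolli Chain

We begin by interpreting matrices as flows. The *support graph* $G=(V,E)$ has the rows and columns as its vertices. Each cell $(i,j)\in E$ gives two *arcs*. We identify $i\to j$ with the matrix having $+1$ in that cell, and $j\to i$ with its negative. A set of arcs is identified with its sum. A *cycle* is a simple directed cycle of length at least four, so a move adds a cycle of length four.

Let $\operatorname{div}$ be the linear map that sends the arc $u\to v$ to $\mathbf 1_u-\mathbf 1_v$. All tables have the same divergence $\alpha=(r,-c)$. The *defect* of a matrix $X$ is $d(X)=\operatorname{div}X-\alpha$.

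By flow decomposition, the difference $Y-X$ of two tables is a sum of cycles $C_i$ whose nonzero entries agree in sign with those of $Y-X$. Adding any subcollection of these cycles to $X$ gives a table. For every cost $H$, convexity gives
$$\sum_i\bigl(H(X+C_i)-H(X)\bigr)\le H(Y)-H(X).\tag{1}$$

**Theorem 3.** *Consider an instance with at least two tables and finite depth $\beta$.*

- *(i) For every $\lambda\ge1$ and every $\lambda$-bounded log-concave weight, the DG chain has mixing time $\tau\le(NB\lambda)^{52(\beta+1)}$.*
- *(ii) For every $\lambda\ge N^4$, there is a $\lambda$-bounded log-concave weight for which $\tau\ge\lambda^{\beta/2}/16$.*

Taking $\lambda=(NB)^4$ in (ii) gives the equivalence stated in the introduction. We prove (i) in Sections 3.1–3.3 and (ii) in Section 3.4. The auxiliary weights in the proof need not be $\lambda$-bounded, and they may vanish on part of $\Gamma$.

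### 3.1 Matrices with Perturbed Margins

For a log-concave weight $w$, let $W(d)$ be the total weight of the matrices with defect $d$. Thus $W(0)=w(\Sigma)$, and $W(d)=0$ unless the coordinates of $d$ sum to zero. Inequality (2) below is an analogue of the inequalities for near-perfect matchings in [16].

**Lemma 1.** *Let $w$ be a log-concave weight with $W(0)>0$.*

- *(a) Let $J$ be a set of cells in one line, and draw a table $X$ with probability proportional to $w(X)$. Then $X(J)=\sum_{e\in J}X_e$ has a log-concave distribution.*
- *(b) There is $g\in\mathbf R^V$ such that $W(d)\le(2N)^{\|d\|}\exp(\langle g,d\rangle)\,W(0)$ for all $d$.*
- *(c) If $W$ is an even function, then $W(d)\le3^{\|d\|}W(0)$ for all $d$.*

*Proof.* We apply Theorem 2 to modifications of $G$, directing each cell from its row to its column.

(a) Split the vertex of the line in two, and attach the cells of $J$ to one copy and the other cells to the other copy. Changing $X(J)$ transfers divergence between the copies.

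(b) For $x,y\in\mathbf R_{\ge0}^V$ and $d_0\in\mathbf Z^V$, define
$$A_k=\sum_{\substack{p,q\in\mathbf Z_{\ge0}^V\\ \|p\|=\|q\|=k}}x^py^q\,W(d_0+p-q).$$
This sequence is log-concave. To see this, add a source with an arc to each $v$, on which flow $j\ge0$ has weight $x_v^j$. Add a sink with an arc from each $v$, on which flow $j\ge0$ has weight $y_v^j$. Truncate these weights at an arbitrarily large value. Then $A_k$ is the weight of the flows with divergence $k$ at the source, $-k$ at the sink and $\alpha+d_0$ on $V$.

For distinct vertices $u,v,z$ and $\xi>0$, take $d_0=\mathbf 1_v-\mathbf 1_z$, $x=\xi\mathbf 1_u+\mathbf 1_z$ and $y=\mathbf 1_v$. Then
$$A_0=W(\mathbf 1_v-\mathbf 1_z),\qquad A_1=\xi W(\mathbf 1_u-\mathbf 1_z)+W(0),\qquad A_2\ge\xi W(\mathbf 1_u-\mathbf 1_v).$$
Using $A_0A_2\le A_1^2$ and optimizing over $\xi$ gives
$$W(\mathbf 1_u-\mathbf 1_v)\,W(\mathbf 1_v-\mathbf 1_z)\le4\,W(0)\,W(\mathbf 1_u-\mathbf 1_z).\tag{2}$$
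This also holds for $u=z$ by Theorem 2, and it is trivial if $v\in\{u,z\}$.

Put $\rho(u,v)=W(\mathbf 1_u-\mathbf 1_v)/(4W(0))$ and $g(u)=\log\max_z\rho(u,z)$. The latter is finite because $\rho(u,u)=1/4$. By (2) we have $\rho(u,v)\rho(v,z)\le\rho(u,z)$, and so $\rho(u,v)\le\exp(g(u)-g(v))$.

Now take $d_0=0$, $x_v=\exp(-g(v))$ and $y_v=\exp(g(v))$. Then $A_0=W(0)$ and $A_1\le4N^2A_0$. If $d$ sums to zero and $k=\|d\|/2$, log-concavity gives
$$\exp(-\langle g,d\rangle)\,W(d)\le A_k\le(4N^2)^kW(0).$$

(c) Fix $d$. For $I\subseteq V$, let $Q_I$ be the set of integer vectors $p$ supported on $I$ with $|p_u|\le|d_u|$ for all $u$. Let $T_I=\sum_{p\in Q_I}W(p)$. For $v\notin I$, the sequence
$$k\mapsto\sum_{p\in Q_I}W(p+k\mathbf 1_v)$$
is even. It is also log-concave. Indeed, add a vertex with an arc to each $u\in I$, weighted by the indicator of $[-|d_u|,|d_u|]$, and transfer divergence between the new vertex and $v$.

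The sequence is therefore largest at $k=0$. Hence $T_{I\cup\{v\}}\le(2|d_v|+1)T_I\le3^{|d_v|}T_I$. Since $T_\emptyset=W(0)$ and $T_V\ge W(d)$, the bound follows. ∎

### 3.2 Bringing Two Random Tables Together

Let $S\subseteq\Sigma$. Call a log-concave weight $w$ *balanced* if $w(S)=w(\Sigma\setminus S)$. Given a balanced weight with $w(\Sigma)>0$, we define random weights $w_0=w,w_1,w_2,\dots$ as follows.

Let $\pi_k$ be the distribution on $\Sigma$ proportional to $w_k$. Draw $X_k,Y_k$ independently from $\pi_k$, and set
$$s_k=X_k+Y_k,\qquad w_{k+1}(X)=w_k(X)\,w_k(s_k-X).$$
Each $w_k$ is a log-concave weight. Write $W_k(d)$ for its total on the matrices with defect $d$.

Given $s_0,\dots,s_k$, both $X_k$ and $Y_k$ have distribution $\pi_{k+1}$. Moreover, the reflection $X\mapsto s_k-X$ preserves $w_{k+1}$ and negates defects. Thus $W_k$ is even for $k\ge1$.

Let $t$ be the least integer with $(3/2)^t\ge N^3B^4$. Since $3\le(3/2)^3$, we have $3^{t-1}\le N^9B^{12}$, and hence
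$$2N\cdot3^t\le(NB)^{12}.\tag{3}$$

**Lemma 2.** *Let $g$ be the vector given by Lemma 1(b) for the initial weight $w$.*

- *(a) With probability at least $2^{-t}/12$, we have $X_t\in S$ and $Y_t\notin S$, and $Y_t-X_t$ is a sum of vertex-disjoint cycles.*
- *(b) For every $X\in\Gamma$, with $d=d(X)$,*
$$\mathbf E\,\frac{w_t(X)\,W_t(-d)}{W_t(0)^2}\le(NB)^{12\|d\|}\exp(-\langle g,d\rangle)\,\frac{w(X)}{W(0)} .$$

*Proof.* (a) Put $p_k=\pi_k(S)$. The event $\{X_k\in S,\ Y_k\notin S\}$ has probability $\mathbf E\,p_k(1-p_k)$. Given $s_0,\dots,s_k$, its probability is at most
$$\min\{p_{k+1},1-p_{k+1}\}\le2p_{k+1}(1-p_{k+1}).$$
Since $p_0=1/2$, induction gives
$$\Pr(X_t\in S,\ Y_t\notin S)\ge2^{-t}/4.\tag{4}$$

Let $J$ consist of one cell, or of two cells in a common line. Put $\Delta_k=X_k(J)-Y_k(J)$ and $\varphi(z)=z^4-z^2$.

*Claim.* For $k\ge1$, we have $\mathbf E\,\varphi(\Delta_k)\le\frac13\,\mathbf E\,\varphi(\Delta_{k-1})$.

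*Proof.* Condition on $s_0,\dots,s_{k-1}$. Draw $X$ from $\pi_k$, and let $x=X(J)-s_{k-1}(J)/2$. By the reflection symmetry and Lemma 1(a), the distribution of $x$ is symmetric and log-concave. It is therefore a mixture of uniform distributions on centered progressions of step one.

The uniform distribution on such a progression with $\ell$ terms has second and fourth moments
$$m_2=\frac{\ell^2-1}{12},\qquad m_4=\frac{(\ell^2-1)(3\ell^2-7)}{240},$$
which satisfy $9m_2^2=5m_4+m_2$. By Jensen's inequality, the moments of $x$ satisfy $9m_2^2\le5m_4+m_2$.

Under our conditioning, $\Delta_{k-1}$ is distributed as $2x$, while $\Delta_k$ is the difference of two independent copies of $x$. Consequently
$$\mathbf E\,\varphi(\Delta_k)=2m_4+6m_2^2-2m_2\le\frac{16m_4-4m_2}{3}=\frac13\,\mathbf E\,\varphi(\Delta_{k-1}).$$
Averaging over the conditioning proves the claim.

The function $\varphi$ is non-negative on the integers and is at least 12 when $|z|\ge2$. Also $\varphi(\Delta_0)\le16B^4$, and there are at most $MN/2\le N^3/8$ sets $J$. So the probability that $|\Delta_t|\ge2$ for some $J$ is at most
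$$\frac{N^3}{8}\cdot\frac{16B^4}{12}\cdot3^{-t}\le\frac{2^{-t}}6 .$$
Outside this event, $Y_t-X_t$ has entries in $\{0,\pm1\}$, with at most one $+1$ and at most one $-1$ in each line. Its line sums vanish, so it is a sum of vertex-disjoint cycles. Together with (4), this proves (a).

(b) Let $R_k=w_k(X)W_k(-d)/W_k(0)^2$. Given $w_k$, each possible value $s$ of $s_k$ has probability $W_{k+1}(0)/W_k(0)^2$, where $W_{k+1}$ is computed with that value. The matrix $s-X$ has defect $-d$. Therefore
$$\mathbf E\left[\frac{w_{k+1}(X)}{W_{k+1}(0)}\ \middle|\ w_k\right]=\sum_{\text{possible }s}\frac{w_k(X)\,w_k(s-X)}{W_k(0)^2}\le R_k .$$
Lemma 1(c), applied to $w_{k+1}$, now gives $\mathbf E R_{k+1}\le3^{\|d\|}\,\mathbf E R_k$. Lemma 1(b) gives
$$R_0\le(2N)^{\|d\|}\exp(-\langle g,d\rangle)\,w(X)/W(0).$$
The result follows from (3). ∎

### 3.3 Small Depth Implies Rapid Mixing

Fix a nonempty proper subset $S$ of $\Sigma$. Let $\partial S$ be the set of tables in $S$ that have a move to $\Sigma\setminus S$. It is nonempty because $\beta<\infty$. For $X\in\Gamma$, put
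$$D(X)=\min_{Z\in\partial S}\|X-Z\|,$$
and note that $\|d(X)\|\le2D(X)$. Define
$$\Lambda=N^2\lambda,\qquad \kappa=(NB)^{24}\Lambda,\qquad \Psi(w)=3(NB)^{12}\kappa^\beta\sum_{X\in\Gamma}w(X)\Lambda^{-D(X)} .$$
The functional $\Psi$ is linear and increasing in $w$.

**Lemma 3.** *Every balanced log-concave weight satisfies $w(S)\le\Psi(w)$.*

*Proof.* We may assume that $w(S)>0$. Take $g$ from Lemma 1(b), and let
$$\mathcal A=\bigl\{X\in\Gamma:\ \exp(-\langle g,d(X)\rangle)\le\kappa^{\beta-D(X)}\bigr\}.$$

*Claim.* If $X\in S$ and $C$ is a cycle with $X+C\in\Sigma\setminus S$, then $X+U\in\mathcal A$ for some set of arcs $U\subseteq C$.

*Proof.* For $Z\in\Gamma$, define
$$H(Z)=\min_{U\subseteq C}\left(\|Z-X-U\|-\frac{\langle g,\operatorname{div}U\rangle}{\log\kappa}\right).$$
The minimization separates over the cells. A cell outside $C$ contributes $|Z_e-X_e|$. A cell of $C$ contributes
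$$\min\{|Z_e-X_e|,\ |Z_e-X_e-C_e|+a_e\}$$
for some real $a_e$. This function has slope $-1$ to the left of the two consecutive integers $X_e,X_e+C_e$, slope $+1$ to their right, and a slope in $[-1,1]$ between them. Thus $H$ is a cost.

Taking $U=\emptyset$ and $U=C$ shows that $H(X)\le0$ and $H(X+C)\le0$. By the definition of depth, some sequence of moves from $X$ to $X+C$ keeps $H\le\beta$. It visits a table $Z\in\partial S$. The set $U$ attaining the minimum in $H(Z)$ satisfies
$$D(X+U)-\frac{\langle g,d(X+U)\rangle}{\log\kappa}\le\beta,$$
which proves the claim.

Consider a pair $(X,Y)\in S\times(\Sigma\setminus S)$ for which $Y-X$ is a sum of vertex-disjoint cycles. Order the cycles by their least vertices, and add them to $X$ one at a time. Let $C$ be the first cycle whose addition leaves $S$, and let $X^*$ be the table just before it is added. Apply the claim to $X^*$ and $C$, and put
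$$X'=X^*+U\in\mathcal A,\qquad Y'=X+Y-X'.$$
In every cell, $\{X'_e,Y'_e\}=\{X_e,Y_e\}$. Hence $w_t(X')w_t(Y')=w_t(X)w_t(Y)$. Also $d(Y')=-d(X')$.

The map $(X,Y)\mapsto(X',Y')$ is at most $N$-to-one. Indeed, the support of $Y'-X'$ determines the undirected cycles. There are at most $N$ choices for $C$ together with its direction, and this choice determines $X$ on $C$. On the earlier cycles $X$ agrees with $Y'$, and on all remaining cells it agrees with $X'$.

Summing over the pairs and using both parts of Lemma 2, we obtain
$$\begin{aligned}
\frac{2^{-t}}{12}&\le N\sum_{X'\in\mathcal A}\mathbf E\,\frac{w_t(X')\,W_t(-d(X'))}{W_t(0)^2}\\
&\le N\sum_{X'\in\mathcal A}(NB)^{24D(X')}\,\kappa^{\beta-D(X')}\,\frac{w(X')}{W(0)}\\
&\le\frac{N\kappa^\beta}{W(0)}\sum_{X'\in\Gamma}w(X')\Lambda^{-D(X')}.
\end{aligned}$$
Finally, $W(0)=2w(S)$, and $6N\cdot2^t\le3(NB)^{12}$ by (3). ∎

We remove the balance assumption by a discrete argument in the spirit of the localization lemma of Lovász and Simonovits [19].

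**Lemma 4.** *Every log-concave weight with $w(S)\le w(\Sigma\setminus S)$ satisfies $w(S)\le MB\,\Psi(w)$.*

*Proof.* Let $q$ be the number of cells $e$ for which $w_e$ is positive at more than one point. We prove $w(S)\le qB\,\Psi(w)$ by induction on $q$. If $q=0$, at most one matrix has positive weight, so $w(S)=0$.

Otherwise choose such a cell $e$. For $0\le k\le b_e$, let $w^{(k)}$ be the restriction of $w$ to $\{X_e=k\}$. Call $k$ *heavy* if $w^{(k)}(S)>w^{(k)}(\Sigma\setminus S)$. By induction, the values that are not heavy contribute at most $(q-1)B\,\Psi(w)$ to $w(S)$ in total.

Not every value is heavy, so at most $B$ are. For a heavy $k$, consider the log-concave weights
$$w_\theta(X)=\theta^{|X_e-k|}\,w(X),\qquad0\le\theta\le1.$$
They increase continuously from $w^{(k)}$ to $w$, so one of them is balanced. For that weight, Lemma 3 gives
$$w^{(k)}(S)\le w_\theta(S)\le\Psi(w_\theta)\le\Psi(w).$$
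Adding these contributions completes the induction. ∎

*Proof of Theorem 3(i).* Let $w$ be $\lambda$-bounded and let $0<\pi(S)\le1/2$. There are at most $(2M)^j$ matrices at distance $j$ from a table $Z$, and each has weight at most $\lambda^jw(Z)$. Since $2M\lambda/\Lambda\le1/2$,
$$\sum_{X\in\Gamma}w(X)\Lambda^{-D(X)}\le2\,w(\partial S).$$
Lemma 4 therefore gives $w(S)\le2(NB)^{14}\kappa^\beta\,w(\partial S)$.

From each table of $\partial S$, the chain leaves $S$ with probability at least $16/(N\lambda)^4$. As $\kappa\le(NB)^{26}\lambda$, it follows that
$$\Phi\ge(NB\lambda)^{-26\beta-18}.$$
Moreover, $\min_X\pi(X)\ge(B+1)^{-M}\lambda^{-MB}\ge\exp(-MB\lambda)$. Theorem 1 now gives the stated bound. ∎

### 3.4 Large Depth Implies Slow Mixing for Some Weight

*Proof of Theorem 3(ii).* The statement is trivial if $\beta=0$, so assume $\beta>0$. Choose a cost $H$ and tables $X,Y$ with $\beta_H(X,Y)=\beta$ and $H(Y)\le H(X)$, with $\|X-Y\|$ as small as possible.

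By (1), some cycle $C$ in the decomposition of $Y-X$ satisfies $H(X+C)\le H(X)$. Suppose that $X+C\ne Y$. Then the pairs $(X,X+C)$ and $(X+C,Y)$ are both closer than $(X,Y)$, so both have barrier less than $\beta$. Concatenating their paths contradicts $\beta_H(X,Y)=\beta$. Hence $Y=X+C$.

Let $j(Z)$ be the distance from $Z$ to the box $\{X+U:U\subseteq C\}$. The function $j$ is a cost. With $\mu=\sqrt\lambda\ge N^2$, the weight
$$w(Z)=\mu^{-H(Z)-j(Z)}$$
is therefore log-concave and $\lambda$-bounded.

A table with $j(Z)=j$ has the form $X+U+R$, where $U\subseteq C$, $\|R\|=j$ and $\operatorname{div}U=-\operatorname{div}R$. There are at most $(2M)^j$ choices of $R$. For each of them there are at most two choices of $U$, since the only distinct subsets of $C$ with equal divergence are $\emptyset$ and $C$. Thus the set $T=\{Z\in\Sigma:H(Z)\ge H(X)+\beta\}$ satisfies
$$w(T)\le\mu^{-H(X)-\beta}\sum_{j\ge0}2\,(2M/\mu)^j\le4\mu^{-H(X)-\beta}.$$

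The tables $X$ and $Y$ lie in different components of the graph of moves on $\Sigma\setminus T$. Both components have weight at least $\mu^{-H(X)}$, and one of them has stationary probability at most $1/2$. Every move out of that component enters $T$, so the stationary flow out of it is at most $\pi(T)$. Hence $\Phi\le4\mu^{-\beta}$, and Theorem 1 completes the proof. ∎

## 4 Instances of Bounded Depth

We now bound the depth in two classes of instances. In both, $G$ is *chordal bipartite*: every cycle of length at least six has a chord. The proofs slide the two ends of a path around a cycle. This idea comes from the mountain-climbing argument of Dyer, Jerrum and Müller [9].

An arc $a$ is *residual* for $X\in\Gamma$ if $X+a\in\Gamma$. At least one of the two arcs of every edge of $G$ is residual.

**Lemma 5.** *Suppose that $G$ is chordal bipartite and $H$ is a cost. Then $\beta_H(Z,Z')\le\|Z-Z'\|$ for all tables $Z,Z'$.*

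*Proof.* We first show that if $Z$ and $Z+C$ are tables and the cycle $C$ has length $\ell$, then they are joined by $\ell/2-1$ moves. This is clear for $\ell=4$. Otherwise a chord splits $C$ as $C_1+C_2$, where the two cycles traverse the chord in opposite directions and have total length $\ell+2$. One of these directions is residual for $Z$, say the one in $C_1$. Then $Z+C_1$ is a table, and induction applies.

By flow decomposition, $Z$ and $Z'$ are joined by at most $\|Z-Z'\|/2$ moves. Each intermediate table is within half that many moves of an endpoint, and a move changes $H$ by at most 4. ∎

The two proofs below share the following setup. By continuity, it suffices to bound the barriers of costs $H$ that take distinct values on $\Sigma$. Let $X$ be a table other than the minimizer. Give each residual arc $a$ the price
$$\gamma(a)=H(X+a)-H(X)\in[-1,1],$$
and extend $\gamma$ additively to walks. By (1), some residual cycle has negative price. Let $C$ be a shortest such cycle. Two opposite residual arcs have non-negative total price, by convexity. Hence
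$$\text{every closed residual walk shorter than }C\text{ has non-negative price.}\tag{5}$$

To prove $\beta\le K$, it suffices to join $X$ to $X+C$ by moves that keep $H\le H(X)+K$. Repeating this joins every table to the minimizer without exceeding its initial cost by more than $K$.

We will cut $C$ into $s\ge2$ consecutive directed paths $\sigma_0,\dots,\sigma_{s-1}$, called *segments*. The segment $\sigma_p$ runs from $v_p$ to $v_{p+1}$, with indices taken modulo $s$. For $p\in\mathbf Z$ and $0\le h\le s$, write $q=p+h$ and
$$X_{p,h}=X+\sigma_p+\dots+\sigma_{q-1}\in\Gamma .$$
This matrix has defect $\mathbf 1_{v_p}-\mathbf 1_{v_q}$ and cost $H(X)+\gamma(\sigma_p)+\dots+\gamma(\sigma_{q-1})$. In particular, $X_{p,0}=X$ and $X_{p,s}=X+C$.

Two points $(p,h)$ are *neighbors* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Between neighbors, each of $p$ and $q$ changes by at most one, so their matrices differ by at most two segments.

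We use the Hex theorem [11] in the following form. Label the points of a rectangle $\{p_0,\dots,p_1\}\times\{0,\dots,s\}$ good or bad. Then either a chain of neighboring good points joins $h=0$ to $h=s$, or a chain of neighboring bad points joins $p=p_0$ to $p=p_1$.

### 4.1 Positive Bounds and Nested Supports

**Theorem 4.** *Let $k\ge2$. Suppose that $G$ is chordal bipartite, and that any two vertex-disjoint paths of $G$ with $k$ edges each are joined by an edge. Then, whatever the margins and the values of the positive cell bounds,*

- *(i) the depth is at most $38k$, and*
- *(ii) the DG chain mixes in time $(NB\lambda)^{O(k)}$ for every $\lambda$-bounded log-concave weight.*

*The hypotheses hold with $k=2$ if all cell bounds are positive, and more generally if the sets $\{j:b_{ij}>0\}$ are totally ordered by inclusion.*

*Proof.* If the supports of the rows are nested, then any two disjoint edges are joined by an edge. This also excludes chordless cycles of length at least six, which proves the last statement. Part (ii) follows from (i) and Theorem 3, so it remains to prove (i).

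If $C$ has fewer than $2k$ arcs, we use Lemma 5. Otherwise cut $C$ into $s\ge2$ segments, each with between $k$ and $2k-1$ arcs.

Write $I\to J$ if $\sigma_I$ and $\sigma_J$ share a vertex, or if some arc from $\sigma_I$ to $\sigma_J$ is residual for $X$ and lies on an edge outside $C$. Two disjoint segments are joined by an edge, and that edge is outside $C$ because every segment has at least two arcs. Hence $I\to J$ or $J\to I$ for all $I,J$.

For $0<h<s$, direct $\sigma_p,\dots,\sigma_{q-1}$ backwards and the other segments forwards. This gives two paths from $v_q$ to $v_p$, both residual for $X_{p,h}$. The segment $\sigma_q$ now starts at $v_q$, and $\sigma_p$ and $\sigma_{p-1}$ both end at $v_p$. If $I\to J$, there is a residual walk of length less than $4k$ from the start of $\sigma_I$ to the end of $\sigma_J$. The same statement holds for $X$ with the original directions.

Call $(p,h)$ *closable* if some table lies within distance $8k$ of $X_{p,h}$. This holds for $h\in\{0,s\}$. It also holds if $X_{p,h}$ has a residual walk of length at most $8k$ from $v_q$ to $v_p$, because adding a simple path contained in that walk removes the defect.

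*Claim 1.* If $(p,h)$ is not closable, then $H(X_{p,h})\le H(X)+6k$.

*Proof.* The relation $q\to p$ would make the point closable, so $p\to q$. Thus $X$ has a residual walk $R$ of length less than $4k$ from $v_p$ to $v_{q+1}$. Let $L$ be the part $\sigma_p,\dots,\sigma_q$ of $C$, and let $L'$ be the rest.

If $L$ has at most $4k$ arcs, then $\gamma(L)\le4k$. Otherwise $R$ followed by $L'$ is a closed walk shorter than $C$. By (5) and $\gamma(C)<0$,
$$\gamma(L)<-\gamma(L')\le\gamma(R)\le4k .$$
Removing $\sigma_q$ from $L$ changes the price by at most $2k$, which proves the claim.

*Claim 2.* There is an index $p$ such that $(p,h)$ is closable for every $h$.

*Proof.* Let $O(I)=\{J:I\to J\}$, and choose $p$ to minimize $|O(p)|$. Since $p\to p$, at least $s+1-|O(p)|$ indices $J$ satisfy $J\to p$.

Fix $0<h<s$. If $O(q)$ contains $p$ or $p-1$, there is a residual walk from $v_q$ to $v_p$ of length less than $4k$. Otherwise each $J\in O(q)$ has a successor $J^+$ on its path from $v_q$ to $v_p$. These successors are distinct, and there are at least $|O(p)|$ of them. One of them therefore satisfies $J^+\to p$. The walks for $q\to J$ and $J^+\to p$ combine into a walk from $v_q$ to $v_p$ of length less than $8k$. This proves the claim.

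Choose $p_0\in\{0,\dots,s-1\}$ to maximize $\gamma(\sigma_0)+\dots+\gamma(\sigma_{p_0-1})$. Since $\gamma(C)<0$, we have $H(X_{p_0,h})\le H(X)$ for all $h$. Let $p_1>p_0$ be an index as in Claim 2. Call a point *good* if it is closable and $H(X_{p,h})\le H(X)+10k$.

A bad point with $p=p_0$ is not closable. Neighboring matrices are at distance at most $4k$. So, by Claim 1, a bad neighbor of a non-closable point is again non-closable. A bad chain from $p=p_0$ therefore cannot reach $p=p_1$, and a good chain joins $h=0$ to $h=s$.

Replace each matrix along this chain by a nearest table. The resulting sequence runs from $X$ to $X+C$. Its costs are at most $H(X)+18k$, and consecutive tables are at distance at most $20k$. Lemma 5 completes the proof. ∎

The dense instances of [1] have chordal bipartite support graphs, and they satisfy the second hypothesis vacuously with $k=n$. An exponential dependence on $k$ is therefore necessary, even for the uniform distribution.

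### 4.2 Monotone Instances

Call an instance *monotone* if there are non-decreasing sequences $(l_i)$ and $(u_i)$ such that $b_{ij}=\min(r_i,c_j)$ for $l_i\le j\le u_i$, and $b_{ij}=0$ otherwise. These patterns arise from doubly truncated data [8]. In a monotone instance, every non-negative integer matrix that is supported on $E$ and has the correct margins is a table.

**Theorem 5.** *For every monotone instance,*

- *(i) the depth is at most 20, and*
- *(ii) the DG chain mixes in time $(NB\lambda)^{O(1)}$ for every $\lambda$-bounded log-concave weight.*

*Proof.* Again it suffices to prove (i). The graph $G$ is chordal bipartite because each row is adjacent to an interval of columns [9, Lemma 3]. Monotonicity also gives
$$(i,j),(i',j')\in E,\quad i\le i',\quad j\ge j'\quad\Longrightarrow\quad(i,j'),(i',j)\in E.\tag{6}$$

Cut $C$ into segments of two arcs, so that $\sigma_p$ runs from a row $v_p$ through a column $y_p$ to a row $v_{p+1}$. Say that one segment is *above* another if both of its rows precede both rows of the other. Call $(p,h)$ *good* if neither of $\sigma_p,\sigma_q$ is above the other.

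Choose $p_0<p_1$ so that $v_{p_0}$ is the least row of $C$ and $v_{p_1}$ is the greatest. At a bad point with $p=p_0$, the segment $\sigma_p$ is above $\sigma_q$. Consecutive segments share a row, so this order cannot reverse between neighboring bad points. It cannot hold when $p=p_1$. By the Hex theorem, a good chain joins $h=0$ to $h=s$.

*Claim.* If $(p,h)$ is good, then some table lies within distance 4 of $X_{p,h}$, and $H(X_{p,h})\le H(X)+4$.

*Proof.* This is clear for $h\in\{0,s\}$, so let $0<h<s$. Some row of $\sigma_p$ is at most some row of $\sigma_q$, and some row of $\sigma_p$ is at least some row of $\sigma_q$. Apply (6) to the first pair of rows if $y_p\ge y_q$, and to the second pair otherwise. We obtain a row $x$ of $\sigma_q$ adjacent to $y_p$, and a row $x'$ of $\sigma_p$ adjacent to $y_q$.

Add to $X$ the part of $C$ from $y_p$ to $x$, and then the arc $x\to y_p$. The margins are preserved. The last arc increases an entry, so the result is non-negative. It is therefore a table, and it lies within distance 4 of $X_{p,h}$.

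The same construction with $y_q$ and $x'$ gives a table $Z'$ within distance 4 of $X_{q,s-h}$. The difference $Z'-X$ is either zero or a residual cycle of length at most $2(s-h)+2$. If $h\ge2$, then (5) gives $H(Z')\ge H(X)$. In that case
$$H(X_{p,h})-H(X)=\gamma(C)-\bigl(H(X_{q,s-h})-H(X)\bigr)<4 .$$
If $h=1$, the left side is at most 2. This proves the claim.

Replace each matrix along the good chain by a nearest table. These tables run from $X$ to $X+C$ and have cost at most $H(X)+8$. Consecutive ones are at distance at most 12. By Lemma 5, they can be joined by moves that keep $H\le H(X)+20$. ∎
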